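\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]

\renewcommand{\P}[1]{{\mathbb{P}}\left[{#1}\right]}
\newcommand{\E}[1]{{\mathbb{E}}\left[{#1}\right]}
\newcommand{\ind}[1]{{\bf 1}_{#1}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Bundling Two Independent Customers:\\ A Proof by Inclusion--Exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider the sale of a digital good to two customers who are able
  to split a bill, and whose valuations are independent, bounded and
  non-atomic, with differentiable distribution functions. Mossel and
  Tamuz showed that, by adding a joint offer, the seller can earn
  strictly more than with any individual prices.

  We give a short proof, which uses only inclusion--exclusion for two
  events and the vanishing of a derivative at an interior maximum. It
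  does not need their bounds on the densities. We also show that it
  cannot do without differentiability, since the theorem then fails.
\end{abstract}

\section{Introduction}

\subsection{Bundling customers}
The most profitable truthful way to sell a digital good to customers
with independent valuations is to quote a price to each of
them~\cite{myerson}. Mossel and Tamuz~\cite{mt} study customers who are
{\em group rational}, meaning that they take up a joint offer whenever
some division of the bill suits everyone. The main theorem
of~\cite{mt} (Theorem~3.1 there) says that, under smoothness and
boundedness conditions, a joint offer to a pair of such customers
strictly increases the seller's expected profit. That theorem is our
subject. Their second theorem, which applies a concentration
inequality to large groups, is not discussed here.

\subsection{Bundling items}
A group rational pair behaves like a single buyer of two different
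items, as in the model of Adams and Yellen~\cite{ay}. In that form the
theorem goes back to Long~\cite{long} and to McAfee, McMillan and
Whinston~\cite{mmw}. We know of three ways to prove it.

The first keeps the price of the pair fixed and slightly raises the
price of one item. In~\cite{mmw} the profit is written as a sum of
integrals over regions of the plane, and is then
differentiated. In~\cite{mt} the plane is cut into five regions, which
depend on the size of the perturbation and are treated one at a time.

The second keeps the item prices $p_1,p_2$ fixed and offers a small
discount on the pair. This is Long's argument, as developed by
Armstrong~\cite{armstrong}. It is the shortest earlier proof that we
know, and the closest to ours. Its main step shows that the derivative
of the profit with respect to the discount is
\begin{align}
  \label{eq:long}
  -Q-p_1\frac{\partial Q}{\partial p_1}-p_2\frac{\partial Q}{\partial p_2},
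\end{align}
where $Q(p_1,p_2)$ is the probability that both items are sold when
there is no discount. For this one must find how the demands for the
first item, the second item and the pair respond to the discount. One
can either differentiate these demands and appeal to the symmetry of
cross-price effects, or measure the two thin strips and the triangle in
which the buyer's choice changes (cf.~\cite[Section~4.4]{yin} for
uniform valuations). Independence and the first order conditions for
$p_1$ and $p_2$ then reduce~\eqref{eq:long} to $Q$.

The third, due to Kolesnikov, Sandomirskiy, Tsyvinski and
Zimin~\cite{kstz}, uses duality to show that separate sales are not
optimal among all mechanisms. Like~\cite{jmm}, it concerns auctions
with several bidders.

\subsection{Results}
We use Long's discount, but bypass~\eqref{eq:long} and never compute
the demand for the bundle.

The whole argument can be seen in an example. Let both valuations be
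uniform on $[0,10]$. The best individual price is $5$, which earns
$2.5$, and a price of $4$ earns almost as much, namely $2.4$. Now offer
the pair two items for $9$. Half of the time the second customer would
have bought anyway, and then the offer merely lowers the first
customer's price to $4$. This costs the seller
$\frac12\cdot 0.1=0.05$. The cases in which the first customer would
have bought anyway cost another $0.05$. But a quarter of the time both
would have bought, and there we have charged the seller twice for a
discount that is given only once. When neither would have bought, the
seller has nothing to lose. So the seller gains at least
$0.25-0.05-0.05$.

In general, for independent, bounded, non-atomic valuations with
differentiable distribution functions, a discount of $\eps$ makes the
two costs $o(\eps)$, while the amount counted twice is a positive
multiple of $\eps$. The two events involved do not depend on
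$\eps$. No density appears, no probability of a thin region is
estimated, and the only functions differentiated are the two single
customer revenue curves.

The discount and the resulting rate of gain are those
of~\cite{long,armstrong}. It is also a familiar point that a bundle
sets an implicit price for one item to a buyer who wants the other in
any case~\cite{ay,mmw}. Our contribution, which we have not found in
the literature, is to apply this on two {\em overlapping} events and
to read the gain off their overlap.

We also give an example in which the densities are bounded above and
below, each distribution function has one interior corner, and bundling
gains nothing. It shows that differentiability, which we assume along
with~\cite{mt}, cannot be dropped. The proof of the main theorem does
not depend on it.

\section{Model}
The model is that of~\cite{mt}. Customer $i\in\{1,2\}$ wants one item
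and values it at $V_i$, a random variable with cumulative distribution
function $F_i$. Items cost nothing to produce, so the seller's utility
is the money it collects. All prices are non-negative.

\subsection{Sales strategies}
\subsubsection{Single customer offers}
Customer $i$ is quoted a price $p_i$, and buys if $V_i\geq p_i$. The
seller collects
\begin{align*}
  U^s = p_1\ind{V_1\geq p_1}+p_2\ind{V_2\geq p_2}.
\end{align*}
Writing $u_i(p)=p\,\P{V_i\geq p}$, its expected utility is
$u^s(p_1,p_2)=u_1(p_1)+u_2(p_2)$.

\subsubsection{Bundling customers}
Customer $i$ is quoted a price $a_i$, and the pair is also offered two
items for a total of $b$. The pair takes this bundle if $b$ can be
written as $P_1+P_2$ with $P_i\leq V_i$ and $P_i\leq a_i$ for both
$i$. Equivalently, the bundle is bought if and only if
\begin{align}
  \label{eq:buy}
  \min(V_1,a_1)+\min(V_2,a_2)\geq b.
\end{align}
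Otherwise customer $i$ buys alone if $V_i\geq a_i$. We write $U^b$ for
the money collected, and $u^b(a_1,a_2,b)=\E{U^b}$.

\section{Results}
\subsection{Smoothness and boundedness conditions}
The assumptions of~\cite{mt} are the following.
\begin{enumerate}
\item $V_1$ and $V_2$ are independent and non-atomic, and take values
  in a bounded interval $[0,M]$.
\item Each $F_i$ is differentiable on $(0,M)$.
\item Each $V_i$ has a density, which on $[0,M]$ lies strictly between
  $\delta$ and $1/\delta$, for some $\delta>0$.
\end{enumerate}
Condition~2 is imposed in Section~2 of~\cite{mt} and is used in the
proof given there, although the list in their Section~3.1 does not
repeat it.

\subsection{Theorem statements}
The first theorem is the main theorem of~\cite{mt}, with condition~3
removed.\footnote{Both maxima in it are attained. For $u^s$ see the
  proof. For $u^b$, which matters only for writing $\max$ rather than
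  $\sup$, one may assume $a_i\leq M$ and $b\leq 2M$. The pair buys a
  set of items that maximizes value minus price, two items costing
  $\min(b,a_1+a_2)$; see~\eqref{eq:surplus}. By condition~1 this set is
  almost surely unique at any given prices, so $u^b$ is continuous by
  bounded convergence.}
\begin{theorem}
  \label{thm:main}
  Under conditions 1 and 2,
  \begin{align*}
    \max_{a_1,a_2,b}u^b(a_1,a_2,b) > \max_{p_1,p_2}u^s(p_1,p_2).
  \end{align*}
\end{theorem}

The second shows that condition~2 cannot be removed instead.
\begin{theorem}
  \label{thm:corner}
  Let $V_1$ and $V_2$ be independent, each with density $1/3$ on
  $[0,1)$ and $4/3$ on $[1,3/2]$, so that conditions 1 and 3 hold. Then
  \begin{align*}
    \max_{a_1,a_2,b}u^b(a_1,a_2,b) = \max_{p_1,p_2}u^s(p_1,p_2)=4/3.
  \end{align*}
\end{theorem}
For discrete valuations it is already known that separate sales can be
optimal (cf.~\cite{mikami}).

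\section{Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The function $u_i(p)=p(1-F_i(p))$ is continuous, is positive for
  small $p>0$, and vanishes for $p=0$ and $p\geq M$. It therefore has a
  maximizer $p_i\in(0,M)$. We have $u_i'(p_i)=0$, and the event
  $A_i=\{V_i\geq p_i\}$ has positive probability.

  Keep the individual prices $p_1,p_2$, and offer the bundle for
  $b=p_1+p_2-\eps$, where $0<\eps<\min(p_1,p_2)$. Let $D=U^b-U^s$ be
  the seller's gain.

  On $A_2$, condition~\eqref{eq:buy} reads $V_1\geq p_1-\eps$. The
  seller collects $p_2+(p_1-\eps)$ if it holds, and $p_2$ if it does
  not. Thus
  \begin{align}
    \label{eq:cut}
    D=(p_1-\eps)\ind{V_1\geq p_1-\eps}-p_1\ind{V_1\geq p_1}
    \qquad\text{on }A_2.
  \end{align}
  Since $V_1$ is independent of $A_2$ and $u_1'(p_1)=0$,
  \begin{align*}
    \E{D\ind{A_2}}=\P{A_2}\big(u_1(p_1-\eps)-u_1(p_1)\big)=o(\eps).
  \end{align*}
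  Exchanging the two customers gives $\E{D\ind{A_1}}=o(\eps)$.

  On $A_1\cap A_2$ we have $D=-\eps$, by~\eqref{eq:cut}. Outside
  $A_1\cup A_2$ we have $U^s=0$, and so $D\geq 0$. By
  inclusion--exclusion,
  \begin{align*}
    \E{D}\geq \E{D\ind{A_1}}+\E{D\ind{A_2}}-\E{D\ind{A_1\cap A_2}}
    =\eps\,\P{A_1}\P{A_2}+o(\eps),
  \end{align*}
  which is positive for small $\eps$.
\end{proof}

For the example we use the standard method of expressing revenue
through the buyer's surplus and integrating by parts
(cf.~\cite{rochet,ddt}).

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
  Since $u^s(1,1)=4/3$ and $u^s(p_1,p_2)=u^b(p_1,p_2,p_1+p_2)$, it is
  enough to show that $u^b(a_1,a_2,b)\leq 4/3$ for all prices. Let
  \begin{align}
    \label{eq:surplus}
    w(v_1,v_2)=\max\big\{v_1+v_2-b,\ (v_1-a_1)^++(v_2-a_2)^+\big\}.
  \end{align}
  As $\min(v,a)=v-(v-a)^+$, condition~\eqref{eq:buy} says that the
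  first term is at least the second. Hence $w(V_1,V_2)$ is the value of
  the items bought, less the money paid. Outside finitely many lines,
  $\partial_iw$ is the indicator that customer $i$ gets an item. So,
  evaluating $w$ and its derivatives at $(V_1,V_2)$,
  \begin{align}
    \label{eq:revenue}
    u^b=\E{V_1\partial_1w}+\E{V_2\partial_2w}-\E{w}.
  \end{align}

  Fix $v_2$ and let $g=w(\cdot,v_2)$. This function is non-negative,
  continuous and piecewise linear, with slopes in $\{0,1\}$. Let $L$ be
  uniform on $[0,1]$ and $H$ uniform on $[1,3/2]$. Integration by parts
  gives
  \begin{align*}
    \E{Lg'(L)}=g(1)-\E{g(L)},\qquad
    \E{(\tfrac32-H)g'(H)}=\E{g(H)}-g(1).
  \end{align*}
  For $0\leq c\leq 2$ the variable $H-c(\frac32-H)$ is non-negative,
  with mean $(5-c)/4$. Multiplying it by $g'(H)$ cannot increase its
  mean, and so
  \begin{align*}
    \E{Hg'(H)}\leq \frac{5-c}{4}+c\big(\E{g(H)}-g(1)\big).
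  \end{align*}
  The law of $V_1$ is the mixture of those of $L$ and $H$ with weights
  $1/3$ and $2/3$. Therefore
  \begin{align*}
    \E{V_1g'(V_1)}\leq
    \frac{5-c}{6}+\frac{2c}{3}\E{g(H)}-\frac13\E{g(L)}+\frac{1-2c}{3}\,g(1).
  \end{align*}
  Taking $c=1/2$, and then taking $c=2$ and using $g\geq0$, we get
  \begin{align*}
    \E{V_1g'(V_1)}&\leq \tfrac34+\tfrac13\E{g(H)}-\tfrac13\E{g(L)},\\
    \E{V_1g'(V_1)}&\leq \tfrac12+\tfrac43\E{g(H)}.
  \end{align*}

  Let $w_{HL}$ be the conditional expectation of $w$ given $V_1\geq 1$
  and $V_2<1$, and define $w_{HH}$, $w_{LH}$ and $w_{LL}$
  likewise. Apply the first bound when $v_2\geq 1$ and the second when
  $v_2<1$. Averaging over $V_2$ yields
  \begin{align*}
    \E{V_1\partial_1w}\leq
    \tfrac23+\tfrac29w_{HH}-\tfrac29w_{LH}+\tfrac49w_{HL}.
  \end{align*}
  The same bound holds for $\E{V_2\partial_2w}$, with $w_{HL}$ and
  $w_{LH}$ exchanged. Since
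  \begin{align*}
    \E{w}=\tfrac49w_{HH}+\tfrac29w_{HL}+\tfrac29w_{LH}+\tfrac19w_{LL},
  \end{align*}
  Eq.~\eqref{eq:revenue} gives $u^b\leq\frac43-\frac19w_{LL}\leq\frac43$.
\end{proof}

\section{Conclusion}
A joint discount acts as two price cuts, each nearly free at a smooth
optimum, and when both apply the seller pays for only one. We end with
comments on the two assumptions behind this.

\subsection{Corners}
Before differentiability is used, the proof of Theorem~\ref{thm:main}
gives the exact bound
\begin{align*}
  \E{D}\geq\P{A_1}\P{A_2}
  \left(\eps-\sum_{i=1}^2\frac{u_i(p_i)-u_i(p_i-\eps)}{\P{A_i}}\right).
\end{align*}
So a discount still helps if the revenue curves have corners at their
maxima, provided that they rise to them gently enough. In
Theorem~\ref{thm:corner} each term of the sum is $\eps/2+\eps^2/2$, so
that to first order the example is a borderline case for this bound.

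\subsection{Correlated valuations}
Eq.~\eqref{eq:cut} and the inclusion--exclusion inequality hold for any
joint distribution. Independence is what guarantees that $p_1$ remains
an optimal price after conditioning on $A_2$, and $p_2$ after
conditioning on $A_1$. Without it the two price cuts may have first
order costs, to be weighed against $\eps\,\P{A_1\cap A_2}$. Conditions
under which bundling is still profitable can be found
in~\cite{mmw,armstrong,cr}.

\end{document}
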